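# Multiparameter sensing with Hamiltonian dynamics and its lower critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well many time-dependent signals can be estimated when the sensor evolves between signal steps only under one known Hamiltonian $H$, for bounded times. For every $H$ and every set of coherent Pauli signals, the optimal variance at zero signal with infinite-temperature inputs is set, up to universal constants, by how far the signal operators relax during one wait. Random waiting times attain this optimum for any number of steps. With an echo or Clifford readout, no assumption of chaos is needed.

Conservation laws then produce a lower critical dimension. Suppose that $H$ has finite range, its terms are among the signals, and the inputs are product or infinite-temperature states. At fixed signal strength, the worst-case error from $M$ runs is at least of order $M^{-1/4}$ in one dimension and $\sqrt{\log M/M}$ in two. For nearest-neighbor signals, we attain these rates, and $M^{-1/2}$ in three or more dimensions, with almost every translation-invariant nearest-neighbor Hamiltonian and with the mixed-field Ising model. These upper bounds hold on large lattices, in an explicit range of $M$ where second-order bias is negligible. In the same models, incoherent signals reach $M^{-1/2}$ in every dimension, up to second-order bias.

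---

A many-body sensor can record far more parameters than it has qubits. Gong, Ye, Mark, and Choi [1] used this to estimate time-dependent signals, placing random Clifford unitaries between the time steps. To leading order in the signal strength, their protocol estimates $K$ signals at the standard quantum limit (SQL), with error $O(\sqrt{\log K/M})$ from $M$ runs. Many sensors, including spin ensembles and analog simulators, cannot run random circuits. For these, Ref. [1] proposed using evolution under an ergodic Hamiltonian and supported the proposal with a twelve-qubit simulation. Whether the guarantee survives in large systems, and for which Hamiltonians, remained open.

Related work does not settle this question. Ergodic dynamics has been analyzed for fidelity estimation [2], and random circuits for estimating many error rates [3]. Recent optimal protocols for time-dependent fields use pulse sequences or a quantum processor [4,5], while rigorous learning of local time-dependent dynamics measures the system at chosen times [6]. The approximate conservation of local operators under $H$ is used to learn a static Hamiltonian [7,8]. In the present problem it limits what can be learned.

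In this work, we show that one matrix of autocorrelation functions governs sensing with Hamiltonian dynamics. We construct an estimator that attains the resulting limit and evaluate the limit for lattice models. In these models, Hamiltonian dynamics matches the scaling of random circuits for coherent signals in three or more dimensions. In one and two dimensions it cannot do so for the terms of $H$ itself, given product or infinite-temperature inputs. Formal statements and proofs are in the Supplemental Material (SM).

*Hamiltonian protocols*— Consider $N$ qubits, with $d=2^N$. We write
$$\langle A,B\rangle=\operatorname{tr}(A^\dagger B)/d,\qquad \|A\|^2=\langle A,A\rangle,\qquad A(s)=e^{iHs}Ae^{-iHs}.$$
The signals are generated by distinct non-identity Pauli strings $P_\alpha$ and act at $T\ge2$ steps. The number of pairs $(\alpha,t)$ is $K$. Step $t$ applies $e^{-iV_t}$, where $V_t=\sum_\alpha\theta_\alpha(t)P_\alpha$. It then applies each $P_\alpha$ independently with probability $\gamma_\alpha(t)$. Between steps $t$ and $t+1$ the sensor undergoes $e^{-iH\tau_t}$, with $|\tau_t|\le\tau$.

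A *Hamiltonian protocol* consists of $M$ runs. Each run chooses an input for step 1, the waits $\tau_t$, and an arbitrary final measurement. These choices are recorded. They may be random and may depend on earlier outcomes. We consider two kinds of inputs.

- Inputs are *infinite-temperature* if they average to $I/d$, conditional on earlier runs and on the current waits.
- Inputs are *product* if each is a pure product state evolved under $H$ for a time at most $\tau$. This includes the protocol of Ref. [1].

Finite-sample statements concern signals with
$$\sum_t\|V_t\|\le S\le1,\qquad \sum_{\alpha,t}\gamma_\alpha(t)\le\Gamma\le1. \tag{1}$$
We sum norms over time, rather than squared norms as in Ref. [1], because conserved components of different steps add coherently.

*Sensing via random waiting times*— A signal that commutes with $H$ has the same effect whenever it acts, so its time cannot be identified. We quantify the departure from this situation by the *relaxation matrix*
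$$\mathsf R_{\alpha\beta}=\delta_{\alpha\beta}-\langle\overline{P}_\alpha,\overline{P}_\beta\rangle,\qquad \overline P=\frac1\tau\int_0^\tau P(s)\,ds. \tag{2}$$

Our protocol draws the waits independently and uniformly from $[0,\tau]$ in each run. A four-term filter then isolates any chosen step and cancels the first-order effect of all other steps in expectation. Random spacing is borrowed from alias-free sampling [9]. The filter is a form of the tridiagonal inverse of a Kac–Murdock–Szegő matrix [10].

We analyze three ways to begin and end a run.

- The *Clifford readout* prepares a random stabilizer state and measures in a random stabilizer basis.
- The *echo readout* uses single-qubit rotations and one final reversal of $H$.
- The *bitstring readout* prepares and measures bitstrings, with long random waits at both ends. It requires a no-resonance condition, as in Ref. [2], and a weak delocalization condition on the eigenstates.

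Each gives a locally unbiased estimator whose variance at zero signal is
$$\operatorname{Var}\hat\theta_\alpha(t)\asymp(\mathsf R^{-1})_{\alpha\alpha}/M. \tag{3}$$
No Hamiltonian protocol with infinite-temperature inputs improves on this by more than a constant (Theorem 1). The constants do not depend on $N$, $T$, or the signal set.

The signal set may be exponentially large. If $H$ is real with simple spectrum, the $2^{N-1}(2^N-1)$ strings with an odd number of $Y$ factors have zero diagonal in the energy basis. For this set, $\mathsf R\to I$ as $\tau\to\infty$.

For signals of bounded weight, we also prove a finite-sample result with the Clifford readout. When $M(S^2+\Gamma)^2\le1$, the optimal worst-case error for $\theta_\alpha(t)$ with infinite-temperature inputs is of order $\Delta_\alpha$, where
$$\Delta_\alpha^2=\big[(M\mathsf R+S^{-2}I)^{-1}\big]_{\alpha\alpha}. \tag{4}$$
Estimating all signals at once costs at most a further factor of order $\sqrt{\log K}$ (Theorem 2).

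*Conservation laws and the lower critical dimension*— A local Hamiltonian conserves energy, so a smooth modulation of the energy density relaxes slowly [11]. Applying such a modulation at one step and its negative at the next is almost invisible. Its visibility is controlled by the squared gradient of the modulation, like the cost of a spin wave in the Mermin–Wagner argument [12].

On a $D$-dimensional torus with $N\ge MS^2\ge2$, this forces an error on the terms of $H$ of order at least
$$\begin{cases}S^{1/2}M^{-1/4},&D=1,\\[2pt] \sqrt{\log(MS^2)/M},&D=2,\\[2pt] M^{-1/2},&D\ge3.\end{cases} \tag{5}$$
The bound holds for product or infinite-temperature inputs and for every finite-range $H$ whose terms are among the signals (Theorem 4).

For nearest-neighbor signals, Eq. (5) is attained when $M(S^2+\Gamma)^2\le1$ (Theorem 5). We prove this for the mixed-field Ising model. We also prove it for every translation-invariant nearest-neighbor Hamiltonian whose coupling matrices have three distinct nonzero singular values. The second class contains the integrable XYZ chain, so ergodicity is unnecessary.

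If $H$ can be reversed between steps and the signals are coherent, single-qubit preparation and measurement suffice. In that case the upper limit on $M$ can be removed for $D\ge3$, fixed $T$, and small fixed $S$.

*Incoherent signals*— A jump $P_\alpha$ can be located in time provided that $P_\alpha(s)$ spreads outside the signal set. In the lattice models above this happens within a constant time. The Clifford readout therefore estimates all rates to error $O\big(\sqrt{\log K/M}+(S+\Gamma)^2\big)$ in every dimension (Theorems 3 and 5).

*Discussion*— Equation (5) shows that the SQL guarantee of Ref. [1] does not extend to Hamiltonian chains or planes whose own terms are being sensed. The difficult signals are spread over many sites, so there is no conflict with the sparse simulations reported there. In one dimension, even arbitrary entangled inputs leave a $\log^2N$ overhead in the variance of locally unbiased estimators (Theorem 6).

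Our upper bounds use random waits and do not cover a single fixed waiting time. The bitstring readout is analyzed only to first order and in the limit of long end waits, and we do not verify its hypotheses for a specific lattice model. Except in the reversible protocol, the estimators require simulating $H$ for long times. We also leave open the effect of readout errors and the power of entangled inputs in two dimensions.

---

# Supplemental Material

## S1. Multiparameter sensing with an arbitrary Hamiltonian

In this section $H$ is any Hermitian operator, and $C$ denotes universal constants. We establish four properties of the random-wait protocol.

1. A filter separates the time steps exactly at first order (Lemma 2).
2. Each readout measures the filtered response with constant variance (Lemma 3).
3. The sensitivity to coherent signals is optimal among protocols with infinite-temperature inputs (Theorems 1 and 2).
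4. Incoherent signals are recovered when they spread out of the signal set (Theorem 3).

Set $s_1=0$ and $s_{t+1}=s_t+\tau_t$. Without jumps, a run applies $e^{-iHs_T}W$, where
$$W=e^{-iV_T(s_T)}\cdots e^{-iV_1(s_1)}=I-i\Xi+O(\theta^2),\qquad \Xi=\sum_tV_t(s_t).$$
A jump at step $t$ inserts a factor $P_\alpha(s_t)$ into $W$.

Let $r,r'$ be independent and uniform on $[0,\tau]$. For Hermitian $A,B$ define
$$\mathcal R(A,B)=\langle A,B\rangle-\mathbb E\langle A,B(r-r')\rangle,\qquad \mathcal R(A)=\mathcal R(A,A).$$
Then $\mathsf R_{\alpha\beta}=\mathcal R(P_\alpha,P_\beta)$. In an eigenbasis $|j\rangle$ of $H$, with $\omega_{jk}=E_j-E_k$,
$$\mathcal R(A)=\frac1d\sum_{j,k}|A_{jk}|^2\big[1-\operatorname{sinc}^2(\omega_{jk}\tau/2)\big]. \tag{S1}$$

**Lemma 1.** *For Hermitian $A$ and $|s|\le\tau$, we have $\|A(s)-A\|^2\le16\mathcal R(A)$. If $J=i[H,A]$ satisfies $\|[H,J]\|\le\Lambda\|J\|$, then*
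$$\mathcal R(A)\ge\frac{\tau^2\|J\|^2}{12+\tau^2\Lambda^2}.$$

*Proof.* The elementary inequality $\operatorname{sinc}^2x\le3/(3+x^2)$ bounds the bracket in Eq. (S1) below by $\omega^2\tau^2/(12+\omega^2\tau^2)$. This is at least $\min(4,\omega^2\tau^2)/16$, and hence at least $|e^{i\omega s}-1|^2/16$. For the second claim, apply Jensen's inequality to $y\mapsto1/(12+\tau^2y)$ at $y=\omega_{jk}^2$, with weights proportional to $|J_{jk}|^2=\omega_{jk}^2|A_{jk}|^2$. ∎

### A. Estimator

Draw two further independent uniform variables $\tau_0$ and $\tau_T$, used only in the data analysis. They define $s_0=-\tau_0$ and $s_{T+1}$. Given the waits, define a signed measure $\nu_t$ by
$$\int\varphi\,d\nu_t=\mathbb E_{r,r'}\big[\varphi(s_t)+\varphi(s_t+r-r')-\varphi(s_{t-1}+r)-\varphi(s_{t+1}-r)\big].$$
It has total mass zero and total variation at most $4$.

**Lemma 2 (filter).** *For every continuous $\varphi$, $1\le t\le T$, and $0\le t'\le T+1$,*
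$$\mathbb E\int\varphi(s_{t'}-s)\,\nu_t(ds)=\delta_{tt'}\big[\varphi(0)-\mathbb E\varphi(r-r')\big]. \tag{S2}$$
*Consequently, for Hermitian $A$, the operator $B_t=\int A(s)\,\nu_t(ds)$ satisfies*
$$\mathbb E\langle B_t,\Xi\rangle=\mathcal R(A,V_t),\qquad \mathbb E\|B_t\|^2\le2\mathcal R(A). \tag{S3}$$

*Proof.* Let $\Sigma_n$ be a sum of $n$ independent waits, independent of $r$. The four arguments of $\varphi$ in Eq. (S2) have the following laws.

| | first $(+)$ | second $(+)$ | third $(-)$ | fourth $(-)$ |
|---|---|---|---|---|
| $t'=t+n,\ n\ge1$ | $\Sigma_n$ | $\Sigma_{n+1}-r$ | $\Sigma_{n+1}-r$ | $\Sigma_n$ |
| $t'=t$ | $0$ | $r-r'$ | $r-r'$ | $r-r'$ |
| $t'=t-n,\ n\ge1$ | $-\Sigma_n$ | $r-\Sigma_{n+1}$ | $-\Sigma_n$ | $r-\Sigma_{n+1}$ |

This proves Eq. (S2). Taking $\varphi(s)=\langle A,V(s)\rangle$ gives $\mathbb E\langle B_t,V(s_{t'})\rangle=\delta_{tt'}\mathcal R(A,V)$ for any fixed Hermitian $V$. The first part of Eq. (S3) follows.

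The operator $B_t$ is itself a sum of three fixed operators evolved to $s_{t-1}$, $s_t$, and $s_{t+1}$. The one evolved to $s_t$ is $A+\tilde A$, where $\tilde A=\mathbb EA(r-r')$. Hence $\mathbb E\|B_t\|^2=\mathcal R(A,A+\tilde A)$. This is at most $2\mathcal R(A)$, because $\tilde A_{jk}=\operatorname{sinc}^2(\omega_{jk}\tau/2)A_{jk}$. ∎

Since $\nu_t$ has mass zero, $B_t$ has zero diagonal in the energy basis and is traceless. We measure its overlap with $\Xi$ in one of the following ways.

**Clifford readout.** Prepare a uniformly random stabilizer state. After step $T$, measure in an independent, uniformly random stabilizer basis.

**Echo readout.** Prepare $U|0\rangle^{\otimes N}$, where $U$ is a product of independent Haar-random single-qubit unitaries. After step $T$, apply $U^\dagger e^{iHs_T}$ and measure every qubit in the $x$ basis. This adapts the coherent-signal readout of Ref. [1].

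**Bitstring readout.** Prepare a uniformly random bitstring $x$, and measure a bitstring $z$ at the end. Before step 1 and after step $T$, evolve under $H$ for independent times uniform on $[0,t_{\max}]$. Moments are taken in the limit $t_{\max}\to\infty$. Put
$$\mu_j(x)=|\langle x|j\rangle|^2,\qquad \bar p(x,z)=\sum_j\mu_j(x)\mu_j(z),\qquad \pi_j(x,z)=\frac{\mu_j(x)\mu_j(z)}{\bar p(x,z)}.$$
For this readout only, we make two assumptions.

- Two sums of three energies are equal only if their index multisets agree.
- We have $\bar p>0$ and $\zeta:=\max_{j\ne k}\sum_{x,z}\mu_j(z)\mu_k(x)\pi_j(x,z)<1/2$.

For perfectly delocalized eigenstates, $\zeta=1/d$.

**Lemma 3 (readouts).** *Fix the waits between steps, and let $B$ be Hermitian with zero diagonal in the energy basis. Each readout provides a statistic $f_B$ with mean $\langle B,\Xi\rangle+O(\theta^2)$ in the absence of jumps. Its second moment at zero signal is at most $\kappa\|B\|^2$, where*
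$$\kappa=5\ \ (\text{Clifford}),\qquad \kappa=\tfrac34\ \ (\text{echo}),\qquad \kappa=\frac{2}{(1-2\zeta)^2}\ \ (\text{bitstring}).$$
*For the Clifford readout, the second-moment bound holds for every unitary $W$, and the mean is exactly*
$$\Phi_B(W)=-\operatorname{Im}\big(\langle W,I\rangle\langle B,W\rangle\big). \tag{S4}$$

*Proof for the Clifford readout.* Let $\phi$ be the input projector and $|b\rangle$ the observed state. Define
$$\hat\rho=e^{iHs_T}\big[(d+1)|b\rangle\langle b|-I\big]e^{-iHs_T}.$$
By Ref. [13], $\mathbb E\hat\rho=W\phi W^\dagger$ and $\operatorname{Var}\operatorname{tr}(F\hat\rho)\le3\operatorname{tr}F^2$ for every Hermitian $F$. Thus $\mathbb E[\operatorname{tr}(F\hat\rho)]^2\le4\operatorname{tr}F^2$.

Take $F=-i[B,\phi]$ and $f_B=\frac{d+1}{2d}\operatorname{tr}(F\hat\rho)$. The second-moment bound follows from $\mathbb E\operatorname{tr}F^2\le2\|B\|^2$. Moreover,
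$$\operatorname{tr}(FW\phi W^\dagger)=2\operatorname{Im}\big[\operatorname{tr}(\phi W^\dagger B)\operatorname{tr}(\phi W)\big].$$
Stabilizer states form a 2-design, so
$$\mathbb E\,\operatorname{tr}(\phi A)\operatorname{tr}(\phi A')=\frac{\operatorname{tr}A\,\operatorname{tr}A'+\operatorname{tr}AA'}{d(d+1)}. \tag{S5}$$
Since $\operatorname{tr}B=0$, this gives Eq. (S4), whose first-order term is $\langle B,\Xi\rangle$.

*Proof for the echo readout.* Write $A_y=\langle y|U^\dagger AU|0\rangle$ and $\xi_A(z)=\operatorname{Im}\sum_y(-1)^{z\cdot y}A_y$. The outcome probabilities are $d^{-1}[1+2\xi_\Xi(z)]+O(\theta^2)$. For uniform $z$ and Hermitian $A,A'$,
$$\mathbb E_z\xi_A=0,\qquad \mathbb E_z\,\xi_A\xi_{A'}=\sum_{y\ne0}\operatorname{Im}A_y\operatorname{Im}A'_y.$$
Multiplying $U$ on the right by a global $z$ rotation preserves its law and multiplies $A_y$ by $e^{i\varphi|y|}$. After averaging, we may therefore replace the last sum by $\frac12\operatorname{Re}\sum_{y\ne0}\overline{A_y}A'_y$. This is half the covariance of $A$ and $A'$ in the input state.

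The input expectations of two Pauli strings $P,P'$ have mean product $\delta_{PP'}3^{-|P|}$, where $|P|$ is the weight. Hence
$$\mathbb E\,\xi_A\xi_{A'}=\tfrac12\sum_P(1-3^{-|P|})\langle P,A\rangle\langle P,A'\rangle.$$
Take $f_B=\xi_{B'}$ with $B'=\sum_{P\neq I}\langle P,B\rangle P/(1-3^{-|P|})$. Its mean is as claimed, and its second moment is $\frac12\langle B',B\rangle\le\frac34\|B\|^2$.

*Proof for the bitstring readout.* The amplitude from $x$ to $z$ is $\sum_{j,k}u_jW_{jk}v_k$. Here $u_j$ and $v_j$ are $\langle z|j\rangle$ and $\langle j|x\rangle$, multiplied by their dynamical phases. All moments below have degree at most three in each of $u,\bar u,v,\bar v$. By the no-resonance assumption, we may compute them with independent uniform phases.

Let $a=\sum_ju_jv_j$ and
$$c_{jk}=\frac{\bar a\,u_jv_k-a\,\bar u_k\bar v_j}{2i},\qquad \eta_A=\sum_{j,k}A_{jk}c_{jk}.$$
For Hermitian $A$, the number $\eta_A$ is real. The outcome probability is $|a|^2+2\eta_\Xi+O(\theta^2)$.

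The substitution $u_j\to e^{i\varphi_j}u_j$, $v_j\to e^{-i\varphi_j}v_j$ preserves the law and fixes $a$. It multiplies $c_{jk}$ by $e^{i(\varphi_j-\varphi_k)}$. For $A$ with zero diagonal, it follows that $\mathbb E|a|^2\eta_A=0$ and
$$\mathbb E\,\eta_A\eta_\Xi=\sum_{j\ne k}\overline{A_{jk}}\,\Xi_{jk}\,\mathbb E|c_{jk}|^2,\qquad \mathbb E|a|^2\eta_A^2=\sum_{j\ne k}|A_{jk}|^2\,\mathbb E|a\,c_{jk}|^2.$$

Put $m_{jk}=\mu_j(z)\mu_k(x)+\mu_k(z)\mu_j(x)$, so that $\sum_{x,z}m_{jk}=2$. In the expansion of $c_{jk}$, the monomials $\bar u_l\bar v_lu_jv_k$ and $u_lv_l\bar u_k\bar v_j$ with $l\ne j,k$ are orthogonal to one another and to the remaining monomials. Therefore
$$\mathbb E|c_{jk}|^2\ge\tfrac14m_{jk}\,\bar p\,(1-\pi_j-\pi_k),\qquad g_{jk}:=2\sum_{x,z}\frac{\mathbb E|c_{jk}|^2}{\bar p}\ge1-2\zeta.$$

Define $B'_{jk}=B_{jk}/g_{jk}$ off the diagonal and $B'_{jj}=0$. Then $f_B=\eta_{B'}/\bar p$ has the claimed mean. Finally, $|c_{jk}|^2\le\frac12|a|^2m_{jk}$ and $\mathbb E|a|^4\le2\bar p^2$. These bound the second moment by $2\|B'\|^2$. ∎

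### B. Sample complexity at zero signal

For a real vector $\ell$, we interpret $\ell^{\mathsf T}\mathsf R^{-1}\ell$ through the pseudoinverse if $\ell$ is in the range of $\mathsf R$, and as $\infty$ otherwise. An estimator is *locally unbiased* if its mean is correct to first order in all $K$ amplitudes.

**Theorem 1.** *Let $\Gamma=0$, and fix $t$ and $\ell$.*

*(a) If $\ell^{\mathsf T}\mathsf R^{-1}\ell$ is finite, the random-wait protocol with any of the three readouts gives a locally unbiased estimator of $\ell\cdot\theta(t)$. Its variance at zero signal is at most $2\kappa\,\ell^{\mathsf T}\mathsf R^{-1}\ell/M$.*

*(b) In every Hamiltonian protocol with infinite-temperature inputs, every locally unbiased estimator of $\ell\cdot\theta(t)$ has variance at least $\ell^{\mathsf T}\mathsf R^{-1}\ell/(64M)$.*

*Proof.* (a) Solve $\mathsf Ra=\ell$ and put $A=\sum_\beta a_\beta P_\beta$. Average $f_{B_t}$ over the runs, and apply Lemmas 2 and 3.

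(b) For any $a$, apply $\lambda A$ at step $t$ and $-\lambda A$ at an adjacent step $t'$. At $\lambda=0$, the Fisher information of a run with input $\psi$ is at most $4\langle\psi|(A(s_t)-A(s_{t'}))^2|\psi\rangle$. By Lemma 1, its conditional average is at most $64\mathcal R(A)$. The chain rule and the Cramér–Rao inequality bound the variance below by $(\ell\cdot a)^2/(64M\,a^{\mathsf T}\mathsf Ra)$. Now optimize over $a$. ∎

### C. Worst-case error from finitely many runs

We use the standard median-of-means estimator. From $M\ge C\log(2/\delta)$ independent samples with second moment at most $\sigma^2$, it finds the mean to within $C\sigma\sqrt{\log(2/\delta)/M}$ with probability $1-\delta$. In the upper bounds below, we write $\mathcal L=\log(2K/\delta)$ and assume $M\ge C\mathcal L$.

**Lemma 4.** *Consider two coherent signals. Suppose that, for every history, the two final states of the next run satisfy $\mathbb E|\langle\psi|\psi'\rangle|\ge1-1/(32M)$. Then, under one of the two signals, any estimator of a coordinate errs by at least half the difference in that coordinate with probability at least $3/8$.*

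*Proof.* The Bhattacharyya coefficient of any measurement is at least $|\langle\psi|\psi'\rangle|$. Conditioning on the runs in turn shows that the coefficient of the full records is at least $31/32$. Their total variation distance is therefore at most $\sqrt{1-(31/32)^2}\le1/4$. ∎

**Theorem 2.** *Let $\Delta_\alpha$ be given by Eq. (4).*

*(a) Suppose that all signal strings have weight at most $w$. For every signal obeying Eq. (1), the random-wait protocol with the Clifford readout achieves, with probability $1-\delta$,*
$$|\hat\theta_\alpha(t)-\theta_\alpha(t)|\le C\Delta_\alpha\Big[\sqrt{\mathcal L}+\sqrt M\,(3^wS^2+\Gamma)\Big]\quad\text{for all }\alpha,t.$$
*For a single pair $(\alpha,t)$, we may replace $\mathcal L$ by $\log(2/\delta)$.*

*(b) Fix $(\alpha,t)$, a Hamiltonian protocol with infinite-temperature inputs, and an estimator. For some coherent signal obeying Eq. (1), the error is at least $\Delta_\alpha/32$ with probability at least $3/8$.*

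*Proof.* We pair a regularized linear estimator with a two-point bound, as in the classical theory of linear functionals [14]. Let $a=(\mathsf R+I/(MS^2))^{-1}e_\alpha$ and $A=\sum_\beta a_\beta P_\beta$. Then
$$\mathcal R(A)+\frac{\|A\|^2}{MS^2}=a_\alpha=M\Delta_\alpha^2. \tag{S6}$$

(a) Apply median of means to $f_{B_t}$. Equations (S3) and (S6) give $\mathbb E\|B_t\|^2\le2M\Delta_\alpha^2$. By Lemma 3 and a union bound, the statistical error is at most $C\Delta_\alpha\sqrt{\mathcal L}$. The first-order mean satisfies
$$|\mathcal R(A,V_t)-\theta_\alpha(t)|=\frac{|a\cdot\theta(t)|}{MS^2}\le\Delta_\alpha.$$

It remains to bound the higher orders. Let $\Omega(v)=V_t(s_t)$ for $t-1<v\le t$, and let $W(v)$ be the evolution it generates. Without jumps, $\|W(v)-I\|\le S$ and
$$W-I+i\Xi=-\int_{0<v'<v<T}\Omega(v)\,\Omega(v')\,W(v')\,dv'\,dv.$$
A Hermitian combination $V$ of strings of weight at most $w$ satisfies $\|V\|_4\le3^{w/2}\|V\|$, where $\|\cdot\|_4$ is the normalized Schatten norm [15]. Hölder's inequality gives $\|W-I+i\Xi\|\le3^wS^2/2$.

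Since $B_t$ and $\Xi$ are traceless, Eq. (S4) now yields
$$|\Phi_{B_t}(W)-\langle B_t,\Xi\rangle|\le3^wS^2\|B_t\|.$$
Jumps occur with probability at most $\Gamma$, and $|\Phi_{B_t}|\le\|B_t\|$. They therefore change the mean by at most $2\Gamma\|B_t\|$. Averaging over the waits proves (a).

(b) Compare zero signal with the signal that applies $V=A/(16M\Delta_\alpha)$ at step $t$ and $-V$ at an adjacent step $t'$. By Eq. (S6),
$$\|V\|\le S/16,\qquad \mathcal R(V)\le\frac1{256M},\qquad \theta_\alpha(t)=\Delta_\alpha/16.$$
Duhamel's formula and Lemma 1 give $\|W-I\|^2\le\|V(s_t)-V(s_{t'})\|^2\le16\mathcal R(V)$. For infinite-temperature inputs,
$$\mathbb E|\langle\psi|W|\psi\rangle|\ge\operatorname{Re}\langle I,W\rangle=1-\tfrac12\|W-I\|^2\ge1-\frac1{32M}.$$
Lemma 4 completes the proof. ∎

### D. Incoherent signals

Define $\mathsf T_{\alpha\beta}=\mathbb E\langle P_\alpha,P_\beta(r-r')\rangle^2$ and $p_{\rm esc}=\min_\alpha(1-\sum_\beta\mathsf T_{\alpha\beta})$. Thus $p_{\rm esc}$ is the least average weight that an evolved signal string has outside the signal set.

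**Theorem 3.** *Suppose that $p_{\rm esc}>0$ and that Eq. (1) holds. The random-wait protocol with the Clifford readout achieves, with probability $1-\delta$,*
$$\max_{\alpha,t}|\hat\gamma_\alpha(t)-\gamma_\alpha(t)|\le\frac{C}{p_{\rm esc}}\Big[\sqrt{\mathcal L/M}+(S+\Gamma)^2\Big].$$

*Proof.* Let
$$k_\alpha(s)=\frac{(d+1)\operatorname{tr}\big[P_\alpha(s)\,\phi\,P_\alpha(s)\,\hat\rho\big]-1}{d}.$$
This statistic has second moment at most $C$. By Eq. (S5), its mean given $W$ is $|\langle P_\alpha(s),W\rangle|^2$.

Without jumps, this mean is at most $S^2$. If the only jump is $(\beta,t')$, it is within $2S$ of $\langle P_\alpha(s),P_\beta(s_{t'})\rangle^2$. That event has probability between $(1-\Gamma)\gamma_\beta(t')$ and $\gamma_\beta(t')$. Two or more jumps have probability at most $\Gamma^2/2$. Given the waits, we obtain
$$\Big|\mathbb Ek_\alpha(s)-\sum_{\beta,t'}\gamma_\beta(t')\,\langle P_\alpha,P_\beta(s_{t'}-s)\rangle^2\Big|\le2(S+\Gamma)^2.$$

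By Eq. (S2), the statistic $\int k_\alpha\,d\nu_t$ has mean within $8(S+\Gamma)^2$ of $[(I-\mathsf T)\gamma(t)]_\alpha$. Estimate these means by median of means and apply $(I-\mathsf T)^{-1}$. The Neumann series bounds the norm of this inverse on $\ell_\infty$ by $1/p_{\rm esc}$. ∎

## S2. Multiparameter sensing on lattices

We now place the qubits on the torus $\mathbb Z_L^D$, with $N=L^D$ and $L$ larger than a constant. The constants $c,C$ may depend on $D$, $\tau$, and the range and local couplings of the operators involved. They do not depend on $N$, $T$, $M$, or $S$. We establish three properties.

1. Any local conserved quantity among the signals bounds the error below by a lattice Green function (Theorem 4).
2. In the models of the main text, energy is the only such quantity and the bound is attained (Lemma 5 and Theorem 5).
3. Entangled inputs do not remove the obstruction in one dimension (Theorem 6).

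We use two standard consequences of the Lieb–Robinson bound [16]. Consider evolution for a bounded time under a possibly time-dependent Hamiltonian of finite range and bounded local strength. Take two bounded local operators at distance $\ell$. Their commutator, after one of them is evolved, has operator norm at most $Ce^{-c\ell}$. Their connected correlation in an evolved product state obeys the same bound.

For a real function $\lambda$ on the torus, let $|\nabla\lambda|^2=\sum_{\langle xy\rangle}(\lambda_x-\lambda_y)^2$. Define
$$G=\max_{\lambda\ne0}\frac{\lambda_0^2}{M|\nabla\lambda|^2+S^{-2}|\lambda|^2}=\frac1N\sum_{k}\frac{1}{4M\sum_{j=1}^D\sin^2(k_j/2)+S^{-2}}, \tag{S7}$$
where $k$ runs over the lattice momenta. Separate the term $k=0$ and group the others by $|k|$. For $MS^2\ge2$, this gives
$$G\asymp\frac{S^2}{N}+\begin{cases}S/\sqrt M,&D=1,\\ \log(MS^2)/M,&D=2,\\ 1/M,&D\ge3.\end{cases}$$
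When $N\ge MS^2$, the quantity $\sqrt G$ therefore has the order stated in Eq. (5).

### A. Obstruction from conserved quantities

**Theorem 4.** *Let $H$ and $Q=\sum_\beta q_\beta P_\beta$ have finite range and bounded Pauli coefficients. Suppose that $[H,Q]=0$ and that every string of $Q$ is a signal. Fix $\alpha$, a Hamiltonian protocol with product or infinite-temperature inputs, and an estimator. For some coherent signal obeying Eq. (1),*
$$\Pr\Big[|\hat\theta_\alpha(1)-\theta_\alpha(1)|\ge c\,|q_\alpha|\sqrt G\Big]\ge\tfrac38.$$
*In particular, this applies to $Q=H$ whenever the terms of $H$ are signals.*

*Proof.* Choose a site $x(\beta)$ in the support of each $P_\beta$, and place the origin at $x(\alpha)$. Scale a maximizer of Eq. (S7) so that its denominator equals $\epsilon^2$, for a small constant $\epsilon$. Then $|\lambda_0|=\epsilon\sqrt G$. Put
$$V=\sum_\beta\lambda_{x(\beta)}\,q_\beta P_\beta,\qquad J=i[H,V]=\sum_PJ_PP.$$
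We compare zero signal with $V_1=V$, $V_2=-V$. Since $\|V\|\le C\epsilon S$, Eq. (1) holds for small $\epsilon$.

Only strings of bounded diameter occur in $J$. Each $J_P$ is a bounded linear combination of values of $\lambda$ near $P$. It vanishes for constant $\lambda$, because $[H,Q]=0$. It is therefore a bounded combination of nearby differences of $\lambda$, and
$$\sum_PJ_P^2\le C|\nabla\lambda|^2\le C\epsilon^2/M.$$

For infinite-temperature inputs, $\|W-I\|\le\|V(s_2)-V\|\le\tau\|J\|$. As in Theorem 2(b), the mean overlap is at least $1-C\epsilon^2/M$.

For a product input $\psi$, join $\psi$ to $W\psi$ by the path $e^{ivV(s_2)}e^{-ivV}\psi$, with $0\le v\le1$. Its Fubini–Study speed is the standard deviation of
$$V(s_2)-V=\int_0^{s_2}J(s)\,ds$$
in the state $e^{-ivV}\psi$. Each state $e^{-iHs}e^{-ivV}\psi$ arises from a product state by local evolution for a time at most $2\tau+1$. Its connected correlations are summable, so the variance of $J$ in it is at most $C\sum_PJ_P^2$. The path thus has length at most $C\epsilon/\sqrt M$, and again $|\langle\psi|W|\psi\rangle|\ge1-C\epsilon^2/M$.

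For small enough $\epsilon$, Lemma 4 applies in both cases. ∎

### B. Invertibility away from the energy density

Let the signal set consist of all one-body and nearest-neighbor two-body strings. Let $H$ be translation invariant and belong to one of two classes.

- **Class I.** $H$ has an arbitrary field and nearest-neighbor couplings $\sum_{a,b}\mathsf J_{ab}\sigma_x^a\sigma_y^b$. In each lattice direction, the matrix $\mathsf J$ has three distinct nonzero singular values.
- **Class II.** $H$ is a nonzero multiple of $\sum_{\langle xy\rangle}Z_xZ_y+g\sum_xX_x+h\sum_xZ_x$, with $g,h\ne0$.

Class I contains almost every translation-invariant nearest-neighbor Hamiltonian. Class II contains the model simulated in Ref. [1].

A *formal signal* is a real linear combination of signal strings on the infinite lattice $\mathbb Z^D$, with no restriction on its coefficients. Each Pauli coefficient of its commutator with $H$ is a finite sum. The next lemma uses the coefficient-matching method of Refs. [17,18]. Allowing arbitrary coefficients will give us bounds that are uniform in $N$.

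**Lemma 5.** *Let $H$ be in Class I or II.*

*(a) Every formal signal commuting with $H$ is a multiple of $H$.*

*(b) No nonzero space of finitely supported formal signals is invariant under $i[H,\cdot]$.*

*Proof.* In either setting, the three-body part of $[H,V]$ vanishes for every $V$ under consideration. Take a site $y$ with distinct neighbors $x$ and $x'$. On the bond $xy$, write the two-body parts of $H$ and $V$ as $\sum_a\sigma_x^a(\mathbf J_a\cdot\boldsymbol\sigma_y)$ and $\sum_a\sigma_x^a(\mathbf K_a\cdot\boldsymbol\sigma_y)$. Use primes for the bond $x'y$. The terms supported on $\{x,y,x'\}$ give
$$\mathbf J_a\times\mathbf K'_b=\mathbf K_a\times\mathbf J'_b\qquad\text{for all }a,b. \tag{S8}$$
Write the one-body part of $V$ as $\sum_x\mathbf b_x\cdot\boldsymbol\sigma_x$.

*Class I.* The $\mathbf J_a$ form a basis, as do the $\mathbf J'_b$. We can thus write $\mathbf K_a=\mathsf A\mathbf J_a$ and $\mathbf K'_b=\mathsf B\mathbf J'_b$. Equation (S8) says that $\mathbf u\times\mathsf B\mathbf v=\mathsf A\mathbf u\times\mathbf v$ for all $\mathbf u,\mathbf v$. Taking the inner product with $\mathbf u$ shows that $\mathsf A\mathbf u$ is always parallel to $\mathbf u$. Hence $\mathsf A=\lambda I$, and then $\mathsf B=\lambda I$. By connectedness, the two-body part of $V$ is $\lambda$ times that of $H$.

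Suppose next that $V$ is one-body and that $[H,V]$ has no two-body part. On each bond, this reads $\mathsf C_x\mathsf J=\mathsf J\mathsf C_y$, where $\mathsf C_x$ is the antisymmetric matrix of $\mathbf b_x\times(\cdot)$. Then $\mathsf C_x\mathsf J\mathsf J^{\mathsf T}$ is antisymmetric, so $\mathsf C_x$ commutes with $\mathsf J\mathsf J^{\mathsf T}$. The latter is symmetric with simple spectrum, which forces $\mathsf C_x=0$. Thus $V=0$.

For (a), apply this conclusion to $V-\lambda H$. For (b), finite support forces $\lambda=0$. All elements of the space and their commutators are then one-body, so they vanish.

*Class II.* Rescale $H$ so that $\mathbf J_a=\mathbf J'_a=\delta_{a3}\mathbf e_3$. Equation (S8) excludes the bond terms $XX$, $XY$, $YX$, and $YY$. It also makes the coefficients of $Z_xX_y$ and $Z_{x'}X_y$ opposite, and likewise those of $Z_xY_y$ and $Z_{x'}Y_y$.

For $D\ge2$, every site has at least three neighbors, so these coefficients vanish. For $D=1$, the two-body part of $V$ on the bond $(x,y=x+1)$ is
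$$\lambda_{xy}\,ZZ+p_x\,XZ+n_x\,YZ-p_y\,ZX-n_y\,ZY.$$
The same expression holds for $D\ge2$ with $p=n=0$. Six coefficients of $[H,V]/2i$ on this bond are
$$\begin{aligned}XY&:\ -gp_x,& XZ&:\ -hn_x-b_x^Y,& YZ&:\ b_x^X-g\lambda_{xy}+hp_x,\\ YY&:\ g(n_y-n_x),\quad& ZX&:\ hn_y-b_y^Y,\quad& ZY&:\ b_y^X-g\lambda_{xy}-hp_y.\end{aligned}$$

For (a), all six vanish. The first column gives $p=0$ and constant $n$. The second gives $b^Y=hn=-hn$, so $n=b^Y=0$. The third gives constant $\lambda$ and $b^X=g\lambda$. After subtracting $\lambda H$, we are left with $\sum_xb_x^ZZ_x$. Its commutator with $H$ is $-2ig\sum_xb_x^ZY_x$, so $b^Z=0$.

For (b), no element of the space contains $XY$ or $YY$. By invariance the first column vanishes, and finite support gives $p=n=0$. No element then has a bond term other than $ZZ$, so the other columns vanish too. Finite support gives $b^Y=\lambda=b^X=0$. Finally, no element has a $Y$ field, so $b^Z=0$. ∎

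**Lemma 6.** *Let $H$ be in Class I or II on the torus. Let $V=\sum_\beta\theta_\beta P_\beta$ and $J=i[H,V]$.*

*(a) We have $\|[H,J]\|\le C\|J\|$ and $\mathcal R(V)\ge c\|J\|^2$.*

*(b) Set $G_\alpha=G$ if $P_\alpha$ occurs in $H$, and $G_\alpha=1/M$ otherwise. Then*
$$\theta_\alpha^2\le CG_\alpha\big(M\|J\|^2+S^{-2}\|V\|^2\big).$$

*(c) We have $p_{\rm esc}\ge c$.*

*Proof.* (a) The strings of $J$ have connected support of size at most three. On such strings, the matrix of $[H,\cdot]$ has bounded entries, and boundedly many nonzero entries in each row and column. This proves the first bound. Lemma 1 gives the second.

(b) On $\mathbb Z^D$, formal signals form the algebraic dual of the space of finitely supported linear functionals of $\theta$. The Pauli coefficients of $J$ are such functionals. By Lemma 5(a), their annihilator is $\mathbb RH$. A subspace equals its double annihilator, so every finitely supported functional that vanishes on $H$ is a finite combination of coefficients of $J$.

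These finite identities also hold on large tori. Summing over translations, the squares of the translates of any one such functional add up to at most $C\|J\|^2$.

If $P_\alpha$ does not occur in $H$, apply this to $\theta_\alpha$ itself. Otherwise, let $\lambda_x$ be the coefficient in $V$ of $P_\alpha$ translated by $x$. Differences of neighboring $\lambda_x$ vanish on $H$, so $|\nabla\lambda|^2\le C\|J\|^2$. Also $|\lambda|^2\le\|V\|^2$, and Eq. (S7) proves the claim.

(c) By Lemma 5(b), some nested commutator of $P_\alpha$ with $H$ contains a string $P$ outside the signal set. Let $n$ be the least order at which $P$ appears. For large $L$, the first nonzero derivative of $\langle P,P_\alpha(s)\rangle$ at $s=0$ has order $n$ and is independent of $L$. The next derivative is bounded uniformly in $s$ and $L$. Hence $|\langle P,P_\alpha(s)\rangle|\ge c|s|^n$ on a fixed neighborhood of zero, and averaging over $s=r-r'$ gives the claim. Up to translation, there are only finitely many $\alpha$. ∎

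### C. Attaining the lower bound

**Theorem 5.** *Let $H$ be in Class I or II, let the signals be the one-body and nearest-neighbor strings, and assume Eq. (1). Each of the following holds with probability $1-\delta$.*

*(a) Forward evolution. If $M(S^2+\Gamma)^2\le1$, the random-wait protocol with the Clifford readout achieves*
$$|\hat\theta_\alpha(t)-\theta_\alpha(t)|\le C\sqrt{G_\alpha\mathcal L}\qquad\text{for all }\alpha,t. \tag{S9}$$
*Without this restriction on $M$, it estimates all $\gamma_\alpha(t)$ to within $C[\sqrt{\mathcal L/M}+(S+\Gamma)^2]$.*

*(b) Reversible evolution. Suppose that negative waits are allowed, $\Gamma=0$, and $MS^4\le1$. Then Eq. (S9) is achieved with single-qubit preparation and measurement.*

*(c) Removal of the bias. Suppose that negative waits are allowed, $\Gamma=0$, and $D\ge3$. There is $S_0>0$, depending on $T$ but not on $N$ or $M$, with the following property. For $S\le S_0$ and $N\ge MS^2\ge2$, the runs of part (b) determine all $\theta_\alpha(t)$ to within $C\sqrt{\mathcal L/M}$.*

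For a single coordinate, $\mathcal L$ in Eq. (S9) may be replaced by $\log(2/\delta)$. The bound then matches Theorem 4 up to a constant.

*Proof of (a).* We have $\Delta_\alpha^2=\max_V\theta_\alpha^2/(M\mathcal R(V)+S^{-2}\|V\|^2)$. Lemma 6 gives $\Delta_\alpha^2\le CG_\alpha$ and $p_{\rm esc}\ge c$. Now apply Theorems 2 and 3.

*Proof of (b).* Fix a small constant $\tau_*\le\tau$, and choose $s_1,\dots,s_T$ independently and uniformly from $\{0,\tau_*\}$. Evolve for time $s_1$ before step 1, for $s_{t+1}-s_t$ between steps, and for $-s_T$ at the end. Use the single-qubit operations of the echo readout.

Let $\Pi$ project onto strings with connected support of size at most three. Put $\mathcal DV=\Pi(V(\tau_*)-V)$. Since $\Pi J=J$, Taylor's theorem and Lemma 6(a) give
$$\|\mathcal DV\|\ge\tau_*\|J\|-\tfrac12\tau_*^2\|[H,J]\|\ge\tfrac12\tau_*\|J\|.$$

Define $A$ and $\Delta_\alpha$ as in the proof of Theorem 2, with $\mathcal R(A,V)$ replaced by $\langle\mathcal DA,\mathcal DV\rangle$. Again $\Delta_\alpha^2\le CG_\alpha$. Take $B=2\mathcal DA$ if $s_t=\tau_*$, and $B=-2\mathcal DA$ otherwise. Independence gives
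$$\mathbb E\langle B,\Xi\rangle=\langle\mathcal DA,\mathcal DV_t\rangle,\qquad \|B\|^2\le4M\Delta_\alpha^2.$$
As before, this mean is within $\Delta_\alpha$ of $\theta_\alpha(t)$.

The echo part of Lemma 3 used only that $B$ is Hermitian and traceless, so it applies here. Its statistic is the measured value of $F=\sum_P\langle P,B'\rangle F_P$, where each $F_P$ is bounded and supported within the support of $P$. The Lieb–Robinson bound and the Cauchy–Schwarz inequality give
$$\|[F,V_{t'}(s_{t'})]\|_{\rm op}\le C\|B\|\,\|V_{t'}\|.$$

Now use
$$W^\dagger FW=F+\int_0^TW(v)^\dagger\,i[\Omega(v),F]\,W(v)\,dv.$$
For the input $\psi$, this gives $|FW\psi|\le|F\psi|+CS\|B\|$. The second moment of the statistic is thus at most $C\|B\|^2$. Since $\mathbb E|(W(v)-I)\psi|\le S$, replacing $W(v)$ by $I$ changes the mean by at most $CS^2\|B\|$. This is at most $C\Delta_\alpha$ when $MS^4\le1$. Median of means proves (b).

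*Proof of (c).* Here $\Delta_\alpha^2\le C/M$, so $\|B\|\le C$. Write the exact mean of the statistic from (b) as
$$m_{\alpha t}(\theta)=\langle\mathcal DA,\mathcal DV_t\rangle+n_{\alpha t}(\theta).$$
The remainder $n_{\alpha t}$ and its gradient vanish at zero.

By Duhamel's formula, a second derivative of $\langle\psi|W^\dagger F_PW|\psi\rangle$ in two amplitudes is an integral of double commutators. Each involves the evolved operators $P_\beta$, $P_{\beta'}$, and $F_P$. If the largest distance among their positions is $\ell$, one of the three is at distance at least $\ell/2$ from both others. The Lieb–Robinson bound therefore bounds the derivative by $C_Te^{-c\ell}$.

Integrate along the ray from $0$ to $\theta$, sum over $\beta'$, and apply Cauchy–Schwarz to the sum over $\beta$ and $P$. This gives $\|\nabla_\theta n_{\alpha t}\|_{\ell_1}\le C_TS\|B\|$ on the convex set defined by Eq. (1). On that set, it follows that
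$$|n_{\alpha t}(\theta)-n_{\alpha t}(\theta')|\le C_TS\,\|\theta-\theta'\|_\infty.$$

Estimate all the means to within $\epsilon=C\sqrt{\mathcal L/M}$. Output any $\hat\theta$ obeying Eq. (1) whose means agree with these estimates to within $\epsilon$. With probability $1-\delta$, the true signal is such a point. On that event,
$$\|\hat\theta-\theta\|_\infty\le2\epsilon+2\max_\alpha\Delta_\alpha+C_TS\,\|\hat\theta-\theta\|_\infty.$$
Choosing $S_0\le1/(2C_T)$ completes the proof. ∎

### D. Entangled inputs in one dimension

**Theorem 6.** *On a ring of $N\ge3$ qubits, let $H=\sum_xh_x$, where $h_x$ acts on sites $x,x+1$ and $\|h_x\|_{\rm op}\le1$. Consider the signals $V_1=-V_2=\sum_x\lambda_xh_x$ with $\sum_x\lambda_x=0$. In any Hamiltonian protocol, with arbitrary inputs, every estimator of $\lambda$ that is locally unbiased at zero satisfies*
$$\frac1N\sum_x\operatorname{Var}\hat\lambda_x\ge\frac{\ln^2N}{64\pi^2\tau^2M}.$$

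*Proof.* We have $i[H,V_1]=\sum_x(\lambda_{x+1}-\lambda_x)\,i[h_x,h_{x+1}]$. Hence $\Xi=\sum_x(\nabla\lambda)_xQ_x$ for Hermitian operators with $\|Q_x\|_{\rm op}\le2\tau$.

At zero signal, the Fisher matrix of the whole record is therefore at most $M\nabla^{\mathsf T}\Sigma\nabla$. Here $\Sigma$ is four times the covariance matrix of the $Q_x$, averaged over runs and histories. In particular, $\operatorname{tr}\Sigma\le16\tau^2N$.

Let $e_1,\dots,e_{N-1}$ be real orthonormal eigenvectors of $\nabla^{\mathsf T}\nabla$, with eigenvalues $\sigma_k^2$, where $\sigma_k=2\sin(\pi k/N)$. The vectors $\nabla e_k/\sigma_k$ are orthonormal. Let $\Sigma_{kk}$ be the corresponding diagonal entries of $\Sigma$. The Cramér–Rao and Cauchy–Schwarz inequalities give
$$\sum_x\operatorname{Var}\hat\lambda_x\ge\sum_k\frac1{M\sigma_k^2\Sigma_{kk}}\ge\frac{\big(\sum_k\sigma_k^{-1}\big)^2}{16\tau^2NM}.$$
Since $\sigma_k\le2\pi k/N$, we have $\sum_k\sigma_k^{-1}\ge N\ln N/(2\pi)$. ∎
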